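# A REMARK ON EMPIRICAL ESTIMATES VIA ROUNDING TOWARDS ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková stated convergence rates $N^{-\beta}$ for the empirical optimal value of a stochastic program with an independent sample, a compact decision set and an objective that is uniformly Lipschitz in an $s$-dimensional random factor with exponential or Pareto tails. We give a short self-contained proof of her theorems for $\beta<1/s$. For $s\le 2$ this is their whole range. We show by an example that they are false for $\beta\ge 1/s$, so the proof covers all parameter values for which they hold. It consists of one telescoping sum and one Hölder inequality, and for Pareto tails of index $\alpha>1$ it gives every $\beta<\min\{1/2,\,1/s,\,1-1/\alpha\}$. The restriction $\beta<1/s$ can be dropped if the objective is also Hölder continuous in the decision, with an integrable coefficient.

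**Keywords.** Stochastic optimization, empirical estimates, convergence rate, Pareto tails, dyadic rounding.

**JEL Classification:** C44  **AMS Classification:** 90C15

## 1 Introduction

When a decision is computed from a sample rather than from the true distribution, its reported optimal value contains an error. We ask how quickly this error disappears as the sample grows.

Let $\xi$ be a random vector in $R^s$ with distribution function $F$ and law $P_F$, let $X\subset R^n$, and let $g_0(x,z)$ be a real function. The two optimal values to be compared are

$$\varphi(F)=\inf_{x\in X}\mathsf E_F\, g_0(x,\xi),\qquad \varphi(F^N)=\inf_{x\in X}\frac1N\sum_{i=1}^N g_0(x,\xi^i), \tag{1}$$

where $F^N$ is the empirical distribution function of $\xi^1,\dots,\xi^N$. We write $\|\cdot\|$ for the $\mathcal L_1$ norm and use two basic assumptions.

- **A.1** The vectors $\xi^1,\xi^2,\dots$ are independent, each with law $P_F$.
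- **A.2** $X$ is nonempty and compact, $g_0$ is continuous, and $|g_0(x,z)-g_0(x,z')|\le L\|z-z'\|$ for all $x\in X$ and $z,z'\in R^s$.

Under A.2, $\varphi(G)$ is finite whenever $G$ has a finite first moment. Moreover, $\varphi(F^N)$ is a Lipschitz, hence measurable, function of the sample.

We say that $F$ has *exponential tails* if its marginals have densities satisfying $f_i(u)\le C_1e^{-C_2|u|}$ for large $|u|$, with $C_2>0$. It has *Pareto tails of index* $\alpha$ if instead $f_i(u)\le C\alpha|u|^{-\alpha-1}$ for large $|u|$. The assertion of interest is

$$P\{N^\beta|\varphi(F^N)-\varphi(F)|>t\}\longrightarrow_{(N\to\infty)}0\quad\text{for every }t>0. \tag{2}$$

Assuming A.1, A.2 and uniform continuity of $g_0$, Kaňková [6, Theorem 1] states (2) for exponential tails and $0<\beta<1/2$. Her main result [6, Theorem 2] states (2) for Pareto tails of index $\alpha>1$ whenever $\beta,\gamma>0$ satisfy

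$$\gamma>\frac1\alpha,\qquad \frac\gamma\beta>\frac1{\alpha-1},\qquad \gamma+\beta<\frac12. \tag{3}$$

The subject is developed further in [7] and [8].

**For $s\ge3$ these two theorems cannot be proved as printed.** They fail when $\beta\ge1/s$ (Theorem 3 below). We prove them in every other case. The argument in [6] bounds $|\varphi(F)-\varphi(G)|$ by the distances between the one-dimensional marginals [6, Proposition 1], and this bound is already invalid for $s=2$. Indeed, the uniform laws on $\{(0,0),(1,1)\}$ and on $\{(0,1),(1,0)\}$ have the same marginals, but they give $|z_1-z_2|$ the means $0$ and $1$.

For $s=1$ and $\alpha>2$, a short proof is available from the classical bound $\mathsf E\int|F^N-F|\le N^{-1/2}\int\sqrt{F(1-F)}$ (see [1]). For general $s$, the rates in our Theorems 1 and 2 can be deduced from the Wasserstein estimate of Fournier and Guillin [4, Theorem 1], which builds on [3]. We therefore claim no novelty for the rates. The proof in [4] constructs a multiscale coupling on a cube, splits $R^s$ into shells, glues the rescaled couplings together, and evaluates a double series case by case. The later treatments [10], [11] and [12] keep the shells. Kloeckner [9, Section 2] avoids couplings by expanding the test function over dyadic cubes. His argument is the closest to ours. It is carried out for measures on a cube, and it chooses a cut-off depth separately in three cases.

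Our simplification is to round *towards zero*, on coarse grids as well as fine ones. A coarse enough grid sends any given point to the origin, so a single telescoping sum accounts for both the tails and the local oscillation. No coupling, shell decomposition, cut-off or distinction between dimensions is needed. In exchange, we do not obtain the endpoint rates or the general transport costs of [4], which (2) does not require.

## 2 Auxiliary Assertions

### 2.1 Stability

For $z\in R^s$, let $[z]\in\mathbb Z^s$ be obtained by rounding each coordinate towards zero. Evidently

$$\|[z]\|\le\|z\|,\qquad [z/2]=\big[[z]/2\big].$$

Throughout, $h$ runs over all the numbers $2^k$, $k\in\mathbb Z$, and $m$ runs over $\mathbb Z^s$. We put

$$Q_{h,m}=\{z:[z/h]=m\},\qquad D(F,G)=\sum_h h\sum_{m\ne0}|P_F(Q_{h,m})-P_G(Q_{h,m})|.$$

The following assertion is a whole-space counterpart of [9, Lemma 2.3]; compare also [4, Lemmas 5 and 6].

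**Proposition 1.** If A.2 holds and $F$, $G$ have finite first moments, then

$$|\varphi(F)-\varphi(G)|\le sL\,D(F,G).$$

**Proof.** Fix $x\in X$ and write $g=g_0(x,\cdot)$. The numbers $c_{h,m}=g(hm)-g(2h[m/2])$ satisfy $|c_{h,m}|\le sLh$ and $c_{h,0}=0$. The point $h[z/h]$ tends to $z$ as $h\to0$, and it equals $0$ for $h>\|z\|$. Hence

$$g(z)-g(0)=\sum_h\Big(g\big(h[z/h]\big)-g\big(2h[z/(2h)]\big)\Big)=\sum_h\sum_{m\ne0}c_{h,m}\mathbf 1_{Q_{h,m}}(z).$$

The absolute values of the terms add up to at most $sL\sum_{h\le\|z\|}h\le2sL\|z\|$. We may therefore integrate term by term against $P_F-P_G$, which gives $|\mathsf E_Fg-\mathsf E_Gg|\le sL\,D(F,G)$. This bound does not depend on $x$, so it passes to the infima. □

### 2.2 Empirical Estimates

The next proof starts from the same binomial bound as [4]. Hölder's inequality is applied to powers of cell probabilities, one shell at a time, in [12]. Inserting a polynomial weight to bring in a moment is the device behind Carlson's inequality, which was used for empirical measures in [5].

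**Proposition 2.** Let A.1 hold, and let $0<b\le1/2$ and $b<1/s$. If $\mathsf E\|\xi\|^q<\infty$ for some $q>1/(1-b)$, then there is a constant $K$ such that

$$\mathsf E\,D(F,F^N)\le KN^{-b},\qquad N=1,2,\dots$$

**Proof.** Write $p=p_{h,m}=P_F(Q_{h,m})$. The nonnegative variable $P_{F^N}(Q_{h,m})$ has mean $p$ and variance at most $p/N$. Thus

$$\mathsf E|P_{F^N}(Q_{h,m})-p|\le\min\{2p,\sqrt{p/N}\}\le(2p)^{1-2b}(p/N)^b\le2N^{-b}p^{1-b}. \tag{4}$$

Choose $\varepsilon>0$ with $sb<1-\varepsilon$ and $1+\varepsilon<q(1-b)$, and let $a$ be either of the numbers $1\pm\varepsilon$. On $Q_{h,m}$ we have $\|m\|\le\|z\|/h$. Hölder's inequality therefore gives

$$\sum_{m\ne0}p_{h,m}^{1-b}\le\Big(\sum_{m\ne0}p_{h,m}\|m\|^{a/(1-b)}\Big)^{1-b}\Big(\sum_{m\ne0}\|m\|^{-a/b}\Big)^{b}\le K_ah^{-a}, \tag{5}$$

where

$$K_a=\big(\mathsf E\|\xi\|^{a/(1-b)}\big)^{1-b}\Big(\sum_{m\ne0}\|m\|^{-a/b}\Big)^b.$$

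This constant is finite because $a/(1-b)<q$ and $a/b>s$. We use $a=1-\varepsilon$ for $h<1$ and $a=1+\varepsilon$ for $h\ge1$. Then (4) and (5) yield

$$\mathsf E\,D(F,F^N)\le2N^{-b}\Big(K_{1-\varepsilon}\sum_{h<1}h^{\varepsilon}+K_{1+\varepsilon}\sum_{h\ge1}h^{-\varepsilon}\Big),$$

and both geometric series converge. □

Pareto tails of index $\alpha$ imply

$$\mathsf E\|\xi\|^q<\infty\quad\text{for all }0<q<\alpha, \tag{6}$$

and exponential tails imply (6) for every $\alpha$. We use nothing else about the densities.

**Corollary 1.** Let A.1 and (6) hold with $\alpha>1$. If $0<\beta<\min\{1/2,\,1/s,\,1-1/\alpha\}$, then

$$P\{N^\beta D(F,F^N)>t\}\longrightarrow_{(N\to\infty)}0\quad\text{for every }t>0.$$

**Proof.** Take $b$ strictly between $\beta$ and the minimum. Then $1/(1-b)<\alpha$, so Proposition 2 applies. By Markov's inequality, the probability is at most $KN^{\beta-b}/t$. □

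## 3 Main Results

We first treat the two kinds of tails. We then show that the condition $\beta<1/s$ cannot be omitted, and we give an additional assumption under which it can.

**Theorem 1.** If

1. A.1 and A.2 hold,
2. $F$ has exponential tails,

then (2) holds for $0<\beta<\min\{1/2,\,1/s\}$.

**Proof.** Combine Proposition 1 with Corollary 1 for $\alpha=2$. □

**Theorem 2.** Let $\alpha>1$. If

1. A.1 and A.2 hold,
2. $F$ has Pareto tails of index $\alpha$, or merely satisfies (6),

then (2) holds for $0<\beta<\min\{1/2,\,1/s,\,1-1/\alpha\}$.

**Proof.** Combine Proposition 1 with Corollary 1. □

The inequalities (3) force $\beta<1/2-1/\alpha$, which is smaller than both $1/2$ and $1-1/\alpha$. Hence Theorem 2 contains every case of [6, Theorem 2] with $\beta<1/s$. In particular, it contains all cases when $s\le2$, and all cases when $s\ge3$ and $\alpha\le2s/(s-2)$.

In the remaining cases the assertion is false. The empty-cell argument below is the classical lower bound for the Wasserstein distance (see e.g. [4, Section 1.2]). We add the observation that a single objective, with a scalar decision, can contain the test functions for all samples at once.

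**Theorem 3.** Let $s\ge1$, let $P_F$ be uniform on $[0,1]^s$, and let $X=[0,1]$. There is a bounded, uniformly continuous function $g_0$ on $R\times R^s$, satisfying A.2 with $L=1$, such that for every $N$ and every sample

$$\varphi(F)-\varphi(F^N)\ge2^{-s-5}N^{-1/s}.$$

Consequently, (2) fails for every $\beta\ge1/s$.

**Proof.** For $k\ge1$, divide $[0,1]^s$ into $k^s$ cubes of side $1/k$. For each union $U$ of interiors of some of these cubes, put

$$u_{k,U}(z)=\operatorname{dist}(z,R^s\setminus U).$$

This function is $1$-Lipschitz and takes values in $[0,1/(2k)]$. List the centred functions $u_{k,U}-\mathsf E_Fu_{k,U}$, in order of increasing $k$, as $v_1,v_2,\dots$ Each $k$ contributes finitely many of them, so $v_j\to0$ uniformly.

Set $g_0(1/j,\cdot)=v_j$ and interpolate linearly in $x$ between consecutive points $1/j$. Set $g_0(x,\cdot)=0$ for $x\le0$ and $g_0(x,\cdot)=v_1$ for $x\ge1$. The map $x\mapsto g_0(x,\cdot)$ is continuous in the supremum norm and constant on each side of $[0,1]$, so it is uniformly continuous. Each $g_0(x,\cdot)$ is $1$-Lipschitz, and hence $g_0$ is jointly uniformly continuous. Each $g_0(x,\cdot)$ also has mean zero, so $\varphi(F)=0$.

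Given a sample of size $N$, take $k=\lceil(2N)^{1/s}\rceil\le4N^{1/s}$. Let $U$ be the union of the open cubes that contain no sample point. These are at least half of all the cubes. The function $u_{k,U}$ vanishes on the sample. Inside each cube of $U$, it is at least $1/(4k)$ on the concentric cube of half the side. Therefore

$$-\varphi(F^N)\ge\mathsf E_Fu_{k,U}\ge\frac12\cdot2^{-s}\cdot\frac1{4k}\ge2^{-s-5}N^{-1/s}.\qquad\square$$

The uniform law satisfies both tail conditions, for every $\alpha$. For instance, $s=3$, $\alpha=12$, $\beta=0.4$ and $\gamma=0.09$ meet all the assumptions of [6, Theorem 2]. Yet for $t<2^{-8}$ the probability in (2) equals $1$ for every $N$.

This example depends very irregularly on $x$. A mild regularity assumption restores the entire range stated in [6], in every dimension. The argument is the standard one by a finite net, and it is independent of Section 2.

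**Theorem 4.** Let the assumptions of Theorem 2 hold. Suppose that there are $\theta>0$ and a $P_F$-integrable function $M:R^s\to[0,\infty)$ such that

$$|g_0(x,z)-g_0(x',z)|\le M(z)\|x-x'\|^\theta,\qquad x,x'\in X,\ z\in R^s.$$

Then (2) holds for every $s$ and $0<\beta<\min\{1/2,\,1-1/\alpha\}$. In particular, for exponential tails it holds for $0<\beta<1/2$.

**Proof.** Symmetrization and the maximal inequality for sub-Gaussian variables [2, Sections 11.3 and 2.5] give, for any finite family $\mathcal G$ of integrable functions,

$$\mathsf E\max_{g\in\mathcal G}|\mathsf E_{F^N}g-\mathsf E_Fg|\le\frac{2\sqrt{2\log(2|\mathcal G|)}}{N}\;\mathsf E\max_{g\in\mathcal G}\Big(\sum_{i=1}^Ng(\xi^i)^2\Big)^{1/2}. \tag{7}$$

Take $b$ with $\beta<b<\min\{1/2,1-1/\alpha\}$ and put $q=1/(1-b)$, so that $1<q<\min\{2,\alpha\}$. Let $X_N\subset X$ be an $N^{-1/\theta}$-net with $O(N^{n/\theta})$ points. We apply (7) to the functions $g_0(x,\cdot)-g_0(x,0)$, $x\in X_N$. They are bounded in absolute value by $L\|z\|$, and

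$$\mathsf E\Big(\sum_{i=1}^N\|\xi^i\|^2\Big)^{1/2}\le\mathsf E\Big(\sum_{i=1}^N\|\xi^i\|^q\Big)^{1/q}\le\big(N\,\mathsf E\|\xi\|^q\big)^{1-b}.$$

Replacing $x\in X$ by a nearest point of $X_N$ changes $\mathsf E_{F^N}g_0(x,\xi)-\mathsf E_Fg_0(x,\xi)$ by at most $(\mathsf E_{F^N}M+\mathsf E_FM)/N$. Consequently

$$\mathsf E|\varphi(F^N)-\varphi(F)|\le O\big(N^{-b}\sqrt{\log N}\big)+\frac{2\,\mathsf E_FM}{N}=o(N^{-\beta}),$$

and Markov's inequality gives (2). □

## 4 Conclusion

Within their stated parameter ranges, the two theorems of [6] hold exactly when $\beta<1/s$. The whole proof of the positive part is contained in Propositions 1 and 2, followed by Markov's inequality. It needs neither densities nor uniform continuity of the objective. Independence enters only through the variance of an empirical frequency, so pairwise independence is enough for Theorems 1 and 2. For Pareto tails, the condition $\beta<1/2-1/\alpha$ implied by (3) is relaxed to $\beta<\min\{1/2,\,1-1/\alpha\}$, which also admits distributions with infinite variance. Exponents $\beta\ge1/s$ require a further assumption, such as the Hölder condition of Theorem 4.
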